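\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}

\title{Typical Pareto front of box-constrained\\ bi-criteria problem of rating alternatives\\ through random pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of rating $n$ alternatives by simultaneous log-Chebyshev approximation of two pairwise comparison matrices under box constraints. Its Pareto front is known to be either a single point or a curve, and we ask how likely each outcome is when the comparisons carry independent lognormal errors with parameter $\sigma$. Let the logarithmic width of the box be $(c+o(1))\sigma\sqrt{2\log n}$, and let both criteria have the same true ratings. We find explicit thresholds $0=c_{0}<c_{1}<\cdots$ that accumulate at $1/2$, and prove that for $c_{k-1}<c<c_{k}$ the probability of a one-point front tends to $1/\binom{2k-1}{k}$. The number of pieces of the front then has a limit distribution with mean $4^{k}/\binom{2k}{k}-2$. For $c\geq1/2$, and for the unconstrained problem, the number of pieces tends to infinity and the rescaled front converges to the curve $e^{-s}+e^{-t}=1$. If the true ratings differ substantially, the limiting probability falls from one to zero at the first threshold. The proofs combine the tropical solution of the problem with estimates for heavy paths in a graph with Gaussian weights.
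\end{abstract}

\section{Introduction}

Rating alternatives from pairwise comparisons under two criteria usually involves a compromise, since the ratings that best fit one set of comparisons need not fit the other. The comparisons are also subject to error. An observed conflict between the criteria may therefore be real, or it may come from the errors alone, and it is of interest to know how much conflict the errors produce.

\subsection{Bi-criteria pairwise comparison problems}

Elsner and van den Driessche \cite{Elsner} used max-algebra to find ratings that minimize the largest relative error for one comparison matrix. Krivulin solved the corresponding problem with two matrices, first without constraints \cite{K2020}, then with bounds on the ratios of ratings \cite{K2021}, and then with box constraints on the ratings themselves \cite{K2022}. A recent account of the approach is given in \cite{K2026}.

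The solution in \cite{K2022} has two cases. In the first, one vector of ratings is optimal for both criteria, and the Pareto front is a point. In the second, the front is an arc of the graph of a tropical polynomial with rational exponents. The last example in that paper has a front that is an arc in the absence of constraints and shrinks to a point when a box is added. These results deal with given matrices. They do not say how often each case occurs, or how narrow the box must be to remove the conflict.

\subsection{Optimization problems with random data}

The standard statistical model of pairwise comparisons multiplies the true ratios by independent lognormal errors \cite{Crawford}. Under this model, the Pareto front is determined by extremal paths and cycles in a complete graph with random weights.

The closest results on such graphs concern one objective. Mathieu and Wilson \cite{Mathieu} and Ding, Sun and Wilson \cite{Ding} analyzed the cycle of minimum mean weight under exponential weights. Bhamidi, van der Hofstad and Hooghiemstra \cite{Bhamidi} found a family of weights for which the shortest path between two given vertices has Gumbel fluctuations and a bounded number of edges that changes stepwise with a parameter (see also \cite{Eckhoff}). A similar mechanism operates below, with the width of the box as the parameter. Baccelli and Tran \cite{Baccelli} showed, for a class of distributions, that a tropical polynomial with independent identically distributed coefficients has a number of roots logarithmic in its degree. The polynomials that arise below have binomial weights, and resemble instead the ordinary Kostlan polynomials, which have $\sqrt{k}$ real roots on average in degree $k$ \cite{Edelman}.

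In this paper, we determine the asymptotic behavior of the Pareto front under lognormal errors, which, to our knowledge, has not been examined before. When the true ratings for the two criteria coincide, the limiting probability of a one-point front runs through the values
\[
1,\quad \frac13,\quad \frac1{10},\quad \frac1{35},\quad\ldots,\quad\binom{2k-1}{k}^{-1},\quad\ldots
\]
as the box widens. The steps accumulate at a critical width. Below this width the rescaled front is a random polygonal line, and from this width on it has a smooth deterministic limit.

Section~\ref{S-model} describes the problem and the model of errors. Section~\ref{S-prelim} contains the algebraic and probabilistic tools. The limit theorems are proved in Section~\ref{S-main}. In Section~\ref{S-appl}, we restate them for the decision problem and give examples. Section~\ref{S-concl} discusses their scope.

\section{Log-Chebyshev approximation with random errors}
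\label{S-model}

Let $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ be positive matrices of order $n$ with $a_{ij}a_{ji}=b_{ij}b_{ji}=1$, and let $\bm{g}\leq\bm{h}$ be positive vectors. The problem examined in \cite{K2022} is
\begin{equation}
\begin{aligned}
\min_{\bm{x}}
&&&
\Bigl(\max_{i,j}x_{i}^{-1}a_{ij}x_{j},\ \max_{i,j}x_{i}^{-1}b_{ij}x_{j}\Bigr);
\\
\text{s.t.}
&&&
\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P}
\end{equation}
We call a pair $(\alpha,\beta)$ feasible if the two objectives are at most $\alpha$ and $\beta$ for some $\bm{x}$ in the box. The Pareto front is the set of minimal feasible pairs.

Suppose that the criteria have true ratings $\bm{p}=(p_{i})$ and $\bm{q}=(q_{i})$, and that
\begin{equation}
a_{ij}=\frac{p_{i}}{p_{j}}e^{\sigma\xi_{ij}},
\qquad
b_{ij}=\frac{q_{i}}{q_{j}}e^{\sigma\eta_{ij}}.
\label{E-model}
\end{equation}
Here $\sigma>0$, the errors $\xi_{ij}$ and $\eta_{ij}$ with $i<j$ are independent standard normal variables, $\xi_{ji}=-\xi_{ij}$ and $\eta_{ji}=-\eta_{ij}$. The data $\sigma,\bm{p},\bm{q},\bm{g},\bm{h}$ are deterministic and may depend on $n$. We assume that, for a constant $C$ and a number $w=w_{n}\geq0$,
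\begin{equation}
|\log p_{i}|,\ \ |\log q_{i}|,\ \ |\log g_{i}+\sigma w/2|,\ \ |\log h_{i}-\sigma w/2|\ \leq\ C\sigma
\label{E-bounds}
\end{equation}
for all $i$, and that
\begin{equation}
w/\theta\to c\in[0,\infty],
\qquad\text{where}\quad
\theta=\sqrt{2\log n}.
\label{E-c}
\end{equation}
Thus $w$ is the logarithmic width of the box in units of $\sigma$. The unconstrained problem is included as $w=\infty$. Dividing $\bm{p},\bm{q},\bm{g},\bm{h}$ entrywise by one positive vector does not change the front, so the results also cover arbitrary common true ratings with a box of constant relative width around them.

We say that the criteria \emph{agree} if $\bm{p}=\bm{q}$. With $\Delta_{i}=\sigma^{-1}\log(p_{i}/q_{i})$, we say that they \emph{disagree} if there is a constant $d>0$ and, for all large $n$, sets $U$ and $V$ of at least $dn$ alternatives each, such that
\begin{equation}
\Delta_{i}-\Delta_{j}\geq d,
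\qquad
i\in U,\quad j\in V.
\label{E-disagree}
\end{equation}

Raising all data and ratings to the power $1/\sigma$ reduces the problem to the case $\sigma=1$, which we assume until Section~\ref{S-appl}. Limits are taken as $n\to\infty$. An event holds with high probability if its probability tends to one.

\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Max-algebraic solution}

We write $\oplus$ for the maximum. Products and traces of matrices are taken in max-algebra, that is, with $\oplus$ in place of addition, and $\bm{h}^{-}$ is the row vector with entries $h_{i}^{-1}$. Let $\bm{F}_{km}$ be the entrywise maximum of all products of $k$ factors $\bm{B}$ and $m$ factors $\bm{A}$, so that $\bm{F}_{0m}=\bm{A}^{m}$ and $\bm{F}_{k0}=\bm{B}^{k}$. Put
\[
\alpha_{\ast}
=
\bigoplus_{m=1}^{n}(\tr\bm{A}^{m})^{1/m}
\oplus
\bigoplus_{m=1}^{n-1}(\bm{h}^{-}\bm{A}^{m}\bm{g})^{1/m},
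\]
define $\beta_{\ast}$ by the same formula with $\bm{B}$ in place of $\bm{A}$, and let
\[
G(\alpha)
=
\bigoplus_{\substack{k,m\geq1\\k+m\leq n}}(\alpha^{-m}\tr\bm{F}_{km})^{1/k}
\oplus
\bigoplus_{\substack{k,m\geq1\\k+m\leq n-1}}(\alpha^{-m}\bm{h}^{-}\bm{F}_{km}\bm{g})^{1/k}.
\]
The numbers $\alpha_{\ast}$ and $\beta_{\ast}$ are the separate minima of the objectives, written as $\lambda\oplus\gamma$ and $\mu\oplus\delta$ in \cite{K2022}. The main theorem of that paper and its proof give the next result. In the unconstrained case \cite{K2020}, all terms and conditions with $\bm{g}$ and $\bm{h}$ are omitted.

\begin{theorem}[Krivulin]
\label{T-K}
Let $\bm{D}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}$. The following conditions are equivalent.
\begin{enumerate}
\item
The pair $(\alpha,\beta)$ is feasible.
\item
$\tr\bm{D}^{l}\leq1$ for $1\leq l\leq n$, and $\bm{h}^{-}\bm{D}^{l}\bm{g}\leq1$ for $0\leq l<n$.
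\item
$\alpha\geq\alpha_{\ast}$ and $\beta\geq\beta_{\ast}\oplus G(\alpha)$.
\end{enumerate}
If $(\alpha_{\ast},\beta_{\ast})$ is feasible, it is the only point of the front. Otherwise, the front is the part of the curve $\beta=G(\alpha)$ on which $\alpha\geq\alpha_{\ast}$ and $\beta\geq\beta_{\ast}$.
\end{theorem}

From now on, we mostly work in the coordinates $a=\log\alpha$ and $b=\log\beta$, in which the front is a convex polygonal line. We denote its number of linear pieces by $N_{n}$, so that $N_{n}=0$ means a one-point front.

\subsection{Paths and cycles}

Take the vertices $1,\ldots,n$, and draw two arcs, of colors $A$ and $B$, from each $i$ to each $j\ne i$. The $A$-arc has error $\xi_{ij}$ and mean $\log(p_{i}/p_{j})$, and the $B$-arc has error $\eta_{ij}$ and mean $\log(q_{i}/q_{j})$. Paths and cycles have at least one arc and no repeated vertices. Cycles are taken up to rotation, and two opposite arcs of the same color do not count as a cycle.

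For a path or cycle $P$, let $|P|$ be the number of arcs, $\nu(P)$ the number of $B$-arcs, and $X(P)$ the sum of the errors. Then $X(P)$ is centered normal with variance $|P|$. Let $m(P)$ be the sum of the means, increased by $\log(g_{j}/h_{i})+w$ if $P$ is a path from $i$ to $j$. By \eqref{E-bounds}, we have $|m(P)|\leq4C|P|$.

Every walk decomposes into at most one path together with cycles, loops and pairs of opposite arcs of one color. Hence the second condition of Theorem~\ref{T-K} says that $(a,b)$ is feasible if and only if $a,b\geq0$ and
\begin{equation}
X(P)+m(P)
\leq
(|P|-\nu(P))a+\nu(P)b+
\begin{cases}
w&\text{for every path $P$},\\
0&\text{for every cycle $P$}.
\end{cases}
\label{E-feas}
\end{equation}
There are at most $2^{l}n^{l+1}$ paths and $2^{l}n^{l}$ cycles of length $l$. The conditions on paths are absent if $w=\infty$.

\subsection{Probabilistic inequalities}

Let $\Psi_{l}(y)$ be the probability that a centered normal variable with variance $l$ exceeds $y$. Since $n=e^{\theta^{2}/2}$, the exponential Markov inequality gives
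\begin{equation}
\Psi_{l}(y)\leq n^{-l}e^{-\theta(y-l\theta)}
\qquad\text{for all real $y$}.
\label{E-chernoff}
\end{equation}
The usual bounds on the Mills ratio give, for $y\geq\sqrt{l}$,
\begin{equation}
\frac{\sqrt{l}}{6y}\,e^{-y^{2}/2l}\leq\Psi_{l}(y)\leq\frac{\sqrt{l}}{y}\,e^{-y^{2}/2l},
\qquad
\frac{y}{l}\leq-(\log\Psi_{l})'(y)\leq\frac{y}{l}+\frac{1}{y}.
\label{E-mills}
\end{equation}
In particular, the number $\zeta_{l}$ defined by $\Psi_{l}(\zeta_{l})=n^{-l-1}$ satisfies, uniformly in $l$,
\begin{equation}
0\leq\theta\sqrt{l(l+1)}-\zeta_{l}=O(\theta^{-1}\log(l\theta)).
\label{E-zeta}
\end{equation}

We use two further classical results. The inequality of \v{S}id\'ak \cite{Sidak} states that
\[
\Prob(|R_{i}|\leq r_{i}\text{ for all $i$})\geq\prod_{i}\Prob(|R_{i}|\leq r_{i})
\]
for every centered Gaussian vector $(R_{i})$. Next, let $S=\sum_{P}I_{P}$ be a finite sum of indicators, where each $I_{P}$ is independent of the family of all $I_{P'}$ with $P'$ outside a set $\mathcal{N}_{P}\ni P$. Then, by \cite[Theorem~1]{Arratia},
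\begin{equation}
|\Prob(S=0)-e^{-\Exp S}|
\leq
\sum_{P}\sum_{P'\in\mathcal{N}_{P}}\Exp I_{P}\,\Exp I_{P'}
+
\sum_{P}\sum_{P'\in\mathcal{N}_{P}\setminus\{P\}}\Exp(I_{P}I_{P'}).
\label{E-AGG}
\end{equation}

\subsection{Heavy paths and cycles}

The next lemma shows that the expected number of heavy paths or cycles decides whether any exist. Its proof adapts to Gaussian weights and to paths with free ends the restriction to uniformly light cycles used in \cite{Mathieu}.

\begin{lemma}
\label{L-heavy}
For each $n$, let $\mathcal{P}$ be a family of paths, or a family of cycles, of a common length $l=l_{n}$, with given thresholds $y_{P}$. Put $\Lambda=\sum_{P\in\mathcal{P}}\Psi_{l}(y_{P})$, and let $E$ be the event that $X(P)\leq y_{P}$ for all $P\in\mathcal{P}$.
\begin{enumerate}
\item
For paths with fixed $l$, if $\min_{P}y_{P}-l\theta\to\infty$ and $\Lambda=O(1)$, then $\Prob(E)=e^{-\Lambda}+o(1)$.
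\item
For paths with $l=O(\theta)$, if $\min_{P}y_{P}\geq l(\theta+2\varepsilon)$ for a constant $\varepsilon>0$ and $\Lambda\to\infty$, then $\Prob(E)\to0$.
\item
For cycles with $3\leq l\leq\sqrt{\theta}$, if $\min_{P}y_{P}\geq l(\theta-K)$ for a constant $K>0$ and $\Lambda\to\infty$, then $\Prob(E)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\varepsilon=1$ in cases 1 and 3. For a subpath $Q$, put $\ex(Q)=X(Q)-|Q|(\theta+\varepsilon)$. We call $P$ balanced if $\ex(Q)\geq-\theta/4$ for all its subpaths and, when $P$ is a path, $\ex(Q)\geq0$ for all its initial and final subpaths. Let $I_{P}$ be the indicator of the event that $P$ is balanced and $X(P)>y_{P}$, and let $S=\sum_{P}I_{P}$.

We begin with a lower bound for $\Exp S$. Let $R_{i}$ be the sum of the first $i$ errors on $P$, less $iX(P)/l$. The vector $(R_{i})$ is centered Gaussian and independent of $X(P)$. Moreover, $R_{0}=R_{l}=0$, and the variance of $R_{i}$ is at most $i'=\min(i,l-i)$. A subpath $Q$ from position $i$ to position $j$ satisfies
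\[
\ex(Q)=|Q|\bigl(X(P)/l-\theta-\varepsilon\bigr)+R_{j}-R_{i}.
\]
Since $l=O(\theta)$, the probability that some $|R_{i}|$ exceeds $\theta/16$ is at most $2le^{-\theta^{2}/(512l)}=o(1)$.

Suppose that $X(P)>y_{P}$. In case 1, the first term in $\ex(Q)$ tends to infinity and $(R_{i})$ has a fixed distribution. In case 3, this term is at least $-(K+1)\sqrt{\theta}\geq-\theta/8$. In both cases, $P$ is balanced with conditional probability $1-o(1)$, and so $\Exp S=(1-o(1))\Lambda$. In case 2, the first term is at least $\varepsilon|Q|$, and $P$ is balanced whenever $|R_{i}|\leq\min(\varepsilon i',\theta/16)$ for all $i$. By \v{S}id\'ak's inequality, this has probability at least
\[
\prod_{i\geq1}\bigl(1-2\Psi_{1}(\varepsilon\sqrt{i})\bigr)^{2}-o(1),
\]
where the infinite product is positive. Thus $\Exp S\to\infty$ in cases 2 and 3.

We turn to the dependence between the indicators. Fix $P$, and call an arc old if it or the opposite arc of the same color lies on $P$, and new otherwise. Let $\mathcal{N}_{P}$ consist of those $P'\in\mathcal{P}$ that contain an old arc. We claim that, uniformly in $P$,
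\begin{equation}
\sum_{P'\in\mathcal{N}_{P}\setminus\{P\}}\Exp(I_{P}I_{P'})=o(1)\,\Exp I_{P}.
\label{E-overlap}
\end{equation}

Condition on the errors on $P$, and assume that $I_{P}=1$. If $P'\ne P$ has only old arcs, then it is $P$ reversed, whence $X(P')<0$ and $I_{P'}=0$. Every other $P'\in\mathcal{N}_{P}\setminus\{P\}$ consists of alternating maximal runs of old and new arcs, with at least one run of each kind. An old run is a subpath of $P$ or of its reversal, so it can be chosen in at most $L=2(l+1)^{2}$ ways. The errors on the new arcs of $P'$ are independent of each other and of those on $P$.

Once the old runs are chosen, a new run $Q$ of length $i$ with old arcs at both ends can be chosen in at most $2^{i}n^{i-1}$ ways. By \eqref{E-chernoff}, it satisfies $\ex(Q)\geq-\theta/4$ with probability at most $n^{1/2-i}e^{-\varepsilon\theta i}$. A new run at an end of a path can be chosen in at most $2^{i}n^{i}$ ways, and satisfies $\ex(Q)\geq0$ with probability at most $n^{-i}e^{-\varepsilon\theta i}$. After summation over $i$, these two types of run contribute the factors $n^{-1/2}u$ and $u$, where
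\[
u=\sum_{i\geq1}(2e^{-\varepsilon\theta})^{i}=O(e^{-\varepsilon\theta}).
\]
We now sum over the number $r$ of old runs. The conditional expectation of the sum of $I_{P'}$ over $\mathcal{N}_{P}\setminus\{P\}$ is at most
\[
L(2u+u^{2})+(1+u)^{2}\sum_{r\geq2}L^{r}(n^{-1/2}u)^{r-1}
\]
for paths, and at most $\sum_{r\geq1}(Ln^{-1/2}u)^{r}$ for cycles. Both bounds tend to zero because $L=O(\theta^{2})$, which proves \eqref{E-overlap}.

It follows that the variance of $S$ is at most $(1+o(1))\Exp S$. In cases 2 and 3, Chebyshev's inequality yields $\Prob(E)\leq\Prob(S=0)\to0$.

In case 1, we have $|\mathcal{N}_{P}|=O(n^{l-1})$, and $\Exp I_{P'}\leq n^{-l}$ by \eqref{E-chernoff}. Together with \eqref{E-overlap}, this shows that the right-hand side of \eqref{E-AGG} tends to zero. It remains to note that $0\leq\Prob(S=0)-\Prob(E)\leq\Lambda-\Exp S=o(1)$.
\end{proof}

\subsection{Random polygonal lines}

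Given numbers $Y_{0},\ldots,Y_{k}$, consider the region of the $(s,t)$-plane defined by
\begin{equation}
(k-j)s+jt\geq Y_{j},
\qquad
j=0,\ldots,k.
\label{E-region}
\end{equation}
A point $(s,t)$ lies in this region when the graph of the affine function $j\mapsto(k-j)s+jt$ passes on or above all points $(j,Y_{j})$. The sides of the region therefore correspond to the vertices of the upper convex hull of these points. The vertices with $j=0$ and $j=k$ give a vertical and a horizontal ray. The other vertices give the pieces of the set of minimal points of the region, and we denote their number by $M_{k}$.

\begin{lemma}
\label{L-polygon}
Let $Y_{0},\ldots,Y_{k}$ be independent, with the Gumbel distributions
\begin{equation}
\Prob(Y_{j}\leq y)=\exp\left(-\binom{k}{j}e^{-y}\right).
\label{E-gumbel}
\end{equation}
For $i<j$, the points $(i,Y_{i})$ and $(j,Y_{j})$ span an edge of the upper hull with probability
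\begin{equation}
\pi_{ij}=(j-i)\binom{k}{i}\binom{k}{j}\frac{(i+j-1)!\,(2k-i-j-1)!}{(2k-1)!}.
\label{E-pi}
\end{equation}
Moreover,
\[
\Prob(M_{k}=0)=\binom{2k-1}{k}^{-1},
\qquad
\Exp M_{k}=4^{k}\binom{2k}{k}^{-1}-2.
\]
\end{lemma}

\begin{proof}
We count edges by integrating over the line that carries them, as is customary for random convex hulls \cite{Renyi}. The variables $T_{r}=e^{-Y_{r}}$ are exponential with rates $\binom{k}{r}$. Substitute $T_{i}=xz^{i}$ and $T_{j}=xz^{j}$, with Jacobian $(j-i)xz^{i+j-1}$. The other points lie below the line through the two given points exactly when $T_{r}>xz^{r}$ for all $r\ne i,j$. By the binomial theorem,
\[
\pi_{ij}
=
(j-i)\binom{k}{i}\binom{k}{j}
\int_{0}^{\infty}\!\!\int_{0}^{\infty}xz^{i+j-1}e^{-x(1+z)^{k}}\,dx\,dz.
\]
Integration in $x$ leaves the beta integral $\int_{0}^{\infty}z^{i+j-1}(1+z)^{-2k}dz$, which gives \eqref{E-pi}. In particular, $\Prob(M_{k}=0)=\pi_{0k}=k!(k-1)!/(2k-1)!$.

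The upper hull has $M_{k}+1$ edges, so we need the sum of all $\pi_{ij}$. Fix $r=i+j-1$, and put $r'=2k-2-r$. With $D_{i}=\binom{k-1}{i}\binom{k-1}{r-i}$, we have
\[
(j-i)\binom{k}{i}\binom{k}{j}=k(D_{i}-D_{i-1}).
\]
The sum over $0\leq i\leq\lfloor r/2\rfloor$ telescopes to $kD_{\lfloor r/2\rfloor}$, and rearranging the factorials gives
\[
\Exp M_{k}+1
=
\pi_{0k}\sum_{r=0}^{2k-2}\binom{r}{\lfloor r/2\rfloor}\binom{r'}{\lfloor r'/2\rfloor}.
\]
We apply the identities $\sum_{i=0}^{m}\binom{2i}{i}\binom{2m-2i}{m-i}=4^{m}$ and $\binom{2i-1}{i-1}=\frac12\binom{2i}{i}$. The terms with even $r$ add up to $4^{k-1}$, and those with odd $r$ add up to $\frac14\bigl(4^{k}-2\binom{2k}{k}\bigr)$. Since $\pi_{0k}=2/\binom{2k}{k}$, the result follows.
\end{proof}

\section{Pareto front of random bi-objective problem}
\label{S-main}

By \eqref{E-feas} and \eqref{E-zeta}, paths of length $l$ can be expected to impose a lower bound of about $f_{l}\theta$ on $a$ and $b$, where, for finite $c$,
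\[
f_{l}=\frac{\sqrt{l(l+1)}-c}{l}.
\]
To find the largest of these numbers, we introduce the thresholds
\begin{equation}
c_{l}=(l+1)\sqrt{l(l+1)}-l\sqrt{(l+1)(l+2)},
\qquad
l=0,1,\ldots
\label{E-ck}
\end{equation}
The function $\varphi(l)=\sqrt{l(l+1)}$ is strictly concave, and so
\[
c_{l}-c_{l-1}=l\bigl(2\varphi(l)-\varphi(l-1)-\varphi(l+1)\bigr)>0.
\]
The expansion $\varphi(l)=l+1/2-1/(8l)+O(l^{-2})$ shows that $c_{l}\to1/2$. Put
\[
J_{1}=[0,c_{1}),
\qquad
J_{k}=(c_{k-1},c_{k})
\quad\text{for $k\geq2$}.
\]
We have $f_{l}-f_{l+1}=(c_{l}-c)/(l(l+1))$. For $c\in J_{k}$, the sequence $f_{l}$ thus strictly increases up to $l=k$, and then strictly decreases to its limit $1$.

\subsection{Narrow boxes}

For $c\in J_{k}$, only $k+1$ of the coefficients in Theorem~\ref{T-K} affect the front.

\begin{theorem}
\label{T-narrow}
Let $c\in J_{k}$, and put $\tau=\theta\sqrt{1+1/k}$.
\begin{enumerate}
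\item
With high probability, the feasible pairs of problem \eqref{P} are exactly the positive solutions of
\[
\alpha^{k-j}\beta^{j}\geq\bm{h}^{-}\bm{F}_{j,k-j}\,\bm{g},
\qquad
j=0,\ldots,k.
\]
\item
If the criteria agree, then there are numbers $r_{n}$ such that the variables $\tau\log(\bm{h}^{-}\bm{F}_{j,k-j}\,\bm{g})-r_{n}$ converge jointly in distribution to independent variables $Y_{j}$ with the distributions \eqref{E-gumbel}.
\item
If the criteria agree, then $N_{n}$ converges in distribution to the variable $M_{k}$ of Lemma~\ref{L-polygon}. In particular, $\Prob(N_{n}=0)\to\binom{2k-1}{k}^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first examine the cycles and the paths of length $l\ne k$. Choose $f$ and $\kappa>0$ such that
\[
f=\sup_{l\ne k}f_{l}+2\kappa<f_{k},
\]
and note that $f>1+2\kappa$. Consider \eqref{E-feas} at $a=b=f\theta$. Since $w=c\theta+o(\theta)$ and $|m(P)|\leq4Cl$, the following holds for large $n$ and all $l$. A path of length $l\ne k$ can violate its condition only if $X(P)>\theta(\sqrt{l(l+1)}+\kappa l)$, and a cycle of length $l$ only if $X(P)>\theta l(1+\kappa)$. By \eqref{E-mills}, these events have probabilities at most $n^{-l-1-2\kappa l}$ and $n^{-l-2\kappa l}$. The expected number of violations is at most $2\sum_{l\geq1}(2n^{-2\kappa})^{l}=o(1)$. With high probability, all these conditions therefore hold whenever $a,b\geq f\theta$.

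Let $\mathcal{P}_{j}$ be the set of paths with $|P|=k$ and $\nu(P)=j$. Define the random variables $W_{j}$ and the numbers $\omega_{j}$ by
\begin{equation}
W_{j}=\max_{P\in\mathcal{P}_{j}}\bigl(X(P)+m(P)\bigr),
\qquad
\sum_{P\in\mathcal{P}_{j}}\Psi_{k}(\omega_{j}-m(P))=1.
\label{E-omega}
\end{equation}
As $|\mathcal{P}_{j}|\sim\binom{k}{j}n^{k+1}$ and $m(P)=O(1)$, we have $\omega_{j}=\zeta_{k}+O(1)=k\tau+O(1)$. By \eqref{E-mills},
\begin{equation}
-(\log\Psi_{k})'(y)=\tau+O(1)
\qquad\text{for}\quad
y=k\tau+O(1).
\label{E-hazard}
\end{equation}
Hence, for fixed $y_{j}$, replacing $\omega_{j}$ by $\omega_{j}+y_{j}/\tau$ turns the sum in \eqref{E-omega} into $e^{-y_{j}}+o(1)$. Case 1 of Lemma~\ref{L-heavy}, applied to all paths of length $k$, yields
\begin{equation}
\Prob\bigl(\tau(W_{j}-\omega_{j})\leq y_{j}\text{ for all $j$}\bigr)
\to
\prod_{j=0}^{k}\exp(-e^{-y_{j}}).
\label{E-joint}
\end{equation}

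In particular, $(W_{j}-w)/\theta\to kf_{k}$ in probability, and so $W_{j}-w>kf\theta$ for all $j$ with high probability. The conditions on paths of length $k$ read
\begin{equation}
(k-j)a+jb\geq W_{j}-w,
\qquad
j=0,\ldots,k.
\label{E-reduced}
\end{equation}
Those with $j=0$ and $j=k$ force $a,b>f\theta$, and thereby imply the conditions on all cycles and on paths of other lengths. Thus \eqref{E-reduced} describes the feasible set with high probability.

The coefficient $\bm{h}^{-}\bm{F}_{j,k-j}\,\bm{g}$ is a maximum over walks of length $k$. Decomposing a walk with a repeated vertex, and using $\bm{g}\leq\bm{h}$ and the first step of the proof, we see that the logarithm of its term is at most $kf\theta$. The maximum is therefore attained on a path, and equals $e^{W_{j}-w}$. This proves the first statement.

If the criteria agree, then $m(P)$ does not depend on the colors of the arcs. The sum over $\mathcal{P}_{j}$ in \eqref{E-omega} is then $\binom{k}{j}$ times the same sum over $\mathcal{P}_{0}$, and \eqref{E-hazard} gives $\tau(\omega_{j}-\omega_{0})\to\log\binom{k}{j}$. The second statement follows from \eqref{E-joint} with $r_{n}=\tau(\omega_{0}-w)$.

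Finally, system \eqref{E-reduced} has the form \eqref{E-region}. The number of vertices of the upper hull does not change under a common increasing affine transformation of the ordinates. It is also locally constant wherever no three points are collinear, which is almost surely the case for the points $(j,Y_{j})$. The continuous mapping theorem and Lemma~\ref{L-polygon} give the third statement.
\end{proof}

\subsection{Wide boxes}

Let $c\geq1/2$. We first define a number that locates $\log\alpha_{\ast}$. A path of color $A$ from $i$ to $j$ has $m(P)=m_{ij}$, where
\[
m_{ij}=\log\frac{p_{i}g_{j}}{p_{j}h_{i}}+w,
\qquad
|m_{ij}|\leq4C.
\]
Define $z_{l}$ and $\bar{a}$ by
\begin{equation}
n^{l-1}\sum_{i,j=1}^{n}\Psi_{l}(z_{l}-m_{ij})=1,
\qquad
\bar{a}=\max\Bigl\{\theta,\ \max_{1\leq l<n}\frac{z_{l}-w}{l}\Bigr\},
\label{E-abar}
\end{equation}
with $\bar{a}=\theta$ if $w=\infty$. Define $\bar{b}$ in the same way, with $\bm{q}$ in place of $\bm{p}$. We have $|z_{l}-\zeta_{l}|\leq4C$, and hence
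\begin{equation}
z_{l}\leq\theta\sqrt{l(l+1)}+4C\leq l\theta+\theta/2+4C.
\label{E-zl}
\end{equation}
Thus $\bar{a}\sim\theta$, and if $c>1/2$, then $\bar{a}=\theta$ for all large $n$. The same holds for $\bar{b}$.

\begin{lemma}
\label{L-cases}
Let $c\geq1/2$. Every subsequence of values of $n$ has a further subsequence along which one of the following holds:
\begin{enumerate}
\item[(I)]
$\theta(\bar{a}-\theta)\to0$;
\item[(II)]
there are $l=l_{n}\to\infty$ with $l=O(\theta)$ and $l\bar{a}+w=z_{l}=l\theta+\theta/2+o(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (I) fails, pass to a subsequence on which $\theta(\bar{a}-\theta)$ is bounded away from zero. Then $l\bar{a}+w=z_{l}$ for some $l=l_{n}$. For fixed $l$, the inequality $\sqrt{l(l+1)}<l+1/2$ and \eqref{E-zl} give $z_{l}-w<l\theta$ for large $n$. Therefore $l_{n}\to\infty$.

Put $l'=\lceil\theta\rceil$. By \eqref{E-zl}, \eqref{E-abar} and \eqref{E-zeta},
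\begin{gather*}
l(\bar{a}-\theta)\leq\theta/2-w+4C,
\\
l'(\bar{a}-\theta)\geq z_{l'}-l'\theta-w=\theta/2-w+O(1).
\end{gather*}
Subtraction shows that $(l-l')(\bar{a}-\theta)$ is bounded above, whence $l=O(\theta)$. The expansion of $z_{l}$ now follows from \eqref{E-zeta}.
\end{proof}

\begin{theorem}
\label{T-wide}
Let $1/2\leq c\leq\infty$. The following limits hold in probability.
\begin{enumerate}
\item
$\theta(\log\alpha_{\ast}-\bar{a})\to0$ and $\theta(\log\beta_{\ast}-\bar{b})\to0$.
\item
If the criteria agree, then in the coordinates $s=\theta\log(\alpha/\alpha_{\ast})$ and $t=\theta\log(\beta/\beta_{\ast})$ the front converges to the curve $e^{-s}+e^{-t}=1$, in the sense that
\[
\theta\log\frac{G(\alpha_{\ast}e^{s/\theta})}{\beta_{\ast}}\to-\log(1-e^{-s})
\]
uniformly for $s$ in compact subsets of $(0,\infty)$.
\item
If the criteria agree, then $N_{n}\to\infty$.
\end{enumerate}
\end{theorem}

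\begin{proof}
Assume that the criteria agree, so that $m(P)=0$ for all cycles and $m(P)=m_{ij}$ for all paths from $i$ to $j$. Fix real $s$ and $t$, and put $\rho=e^{-s}+e^{-t}$. We claim that, with high probability,
\begin{equation}
(\bar{a}+s/\theta,\ \bar{a}+t/\theta)
\quad\text{is feasible if $\rho<1$, and infeasible if $\rho>1$}.
\label{E-claim}
\end{equation}
Let $v(P)=(|P|-\nu(P))s+\nu(P)t$. The sum of $e^{-v(P)}$ over all colorings of a path or cycle of length $l$ equals $\rho^{l}$. At the point in \eqref{E-claim}, condition \eqref{E-feas} reads $X(P)\leq y_{P}$, where
\[
y_{P}=
\begin{cases}
l\bar{a}+w-m_{ij}+v(P)/\theta&\text{for a path from $i$ to $j$},\\
l\bar{a}+v(P)/\theta&\text{for a cycle}.
\end{cases}
\]

Suppose that $\rho<1$, so that $s,t>0$. For large $n$, we have $l\bar{a}+w-m_{ij}\geq l\theta$, and \eqref{E-mills} gives $-(\log\Psi_{l})'\geq\theta$ on $[l\theta,\infty)$. The expected number of paths of length $l$ that violate their conditions is thus at most $\rho^{l}\Lambda_{l}$, where
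\[
\Lambda_{l}=n^{l-1}\sum_{i,j}\Psi_{l}(l\bar{a}+w-m_{ij}).
\]
By \eqref{E-abar}, we have $\Lambda_{l}\leq1$. For fixed $l$, we also have $\Lambda_{l}\to0$, because $l\bar{a}+w\geq(l+1/2-o(1))\theta$ and $l+1/2>\sqrt{l(l+1)}$. The corresponding expected number for cycles is at most $\rho^{l}n^{l}\Psi_{l}(l\theta)\leq\rho^{l}/\theta$. By dominated convergence, the sum of these bounds over $l$ tends to zero.

Suppose that $\rho>1$. It suffices to consider the two cases of Lemma~\ref{L-cases}. In case (I), take all cycles of length $l=\lfloor\sqrt{\theta}\rfloor$. Here $y_{P}=l\theta+(v(P)+o(l))/\theta$, and \eqref{E-mills} gives, uniformly in $P$,
\[
\Psi_{l}(y_{P})=n^{-l}e^{-v(P)+o(l)}.
\]
The number of uncolored cycles is $(1-o(1))n^{l}/l$. Hence $\Lambda=\rho^{l}e^{o(l)}\to\infty$, and case 3 of Lemma~\ref{L-heavy} shows that some condition is violated with high probability.

In case (II), take all paths of the length $l$ supplied by Lemma~\ref{L-cases}. Both $z_{l}-m_{ij}$ and $y_{P}=z_{l}-m_{ij}+v(P)/\theta$ equal $l\theta+\theta/2+o(\theta)$. As $l\to\infty$, the function $-(\log\Psi_{l})'$ equals $(1+o(1))\theta$ between them, and so
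\[
\Psi_{l}(y_{P})=\Psi_{l}(z_{l}-m_{ij})\,e^{-v(P)+o(l)}.
\]
There are $(1-o(1))n^{l-1}$ uncolored paths from $i$ to $j\ne i$. By \eqref{E-chernoff}, the terms with $i=j$ contribute $o(1)$ to the left-hand side of the first equation in \eqref{E-abar}. Therefore, $\Lambda=\rho^{l}e^{o(l)}\to\infty$ again. Since $l=O(\theta)$, we have $y_{P}\geq l(\theta+2\varepsilon)$ for a constant $\varepsilon>0$, and case 2 of Lemma~\ref{L-heavy} completes the proof of \eqref{E-claim}.

Now restrict the same argument to the paths and cycles of color $A$. It then makes no use of $\bm{q}$, and the sum over colorings becomes $e^{-sl}$. It shows that, with high probability, $a=\bar{a}+s/\theta$ satisfies all conditions of color $A$ if $s>0$, and violates one if $s<0$. The least $a\geq0$ that satisfies them is $\log\alpha_{\ast}$. This proves the first statement for $\alpha_{\ast}$ with arbitrary true ratings, and the case of $\beta_{\ast}$ is symmetric.

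If the criteria agree, then $\bar{b}=\bar{a}$. For $s>0$, let $T_{n}(s)$ be the least $t$ such that $(\alpha_{\ast}e^{s/\theta},\beta_{\ast}e^{t/\theta})$ is feasible. Increasing a coordinate preserves feasibility, so the first statement and \eqref{E-claim} imply that $T_{n}(s)\to-\log(1-e^{-s})$ in probability. The functions $T_{n}$ are monotone and the limit is continuous, which makes the convergence uniform on compact sets. Wherever $T_{n}(s)>0$, Theorem~\ref{T-K} shows that $T_{n}(s)=\theta\log(G(\alpha_{\ast}e^{s/\theta})/\beta_{\ast})$ and that the corresponding pair lies on the front. This gives the second statement.

Finally, fix $r$ disjoint compact intervals in $(0,\infty)$. The limit function is positive and strictly convex. With high probability, $T_{n}$ is therefore positive and not affine on each of the intervals, and then $N_{n}>r$.
\end{proof}

\subsection{Criteria that disagree}

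For $c\in J_{1}$, the first statement of Theorem~\ref{T-narrow} gives a one-point front with high probability, whatever the true ratings are. For wider boxes, a real difference between the criteria rules this out.

\begin{theorem}
\label{T-disagree}
Let the criteria disagree, and let $c\in J_{k}$ with $k\geq2$, or $c\geq1/2$. Then $\Prob(N_{n}=0)\to0$.
\end{theorem}

\begin{proof}
We collect the terms of $m(P)$ by vertices. A vertex $i$ that is entered by a $B$-arc and left by an $A$-arc contributes $\Delta_{i}$. It contributes $-\Delta_{i}$ if the colors come in the opposite order, and zero if they coincide. The first and the last vertex of a path each contribute a bounded term that depends only on the vertex and the color of its arc.

Let $c\in J_{k}$ with $k\geq2$. If system \eqref{E-reduced} has a single minimal point, then all points $(j,W_{j})$ lie on or below the chord that joins the first and the last of them. In that case,
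\begin{equation}
W_{1}+W_{k-1}\leq W_{0}+W_{k}.
\label{E-chord}
\end{equation}
From \eqref{E-omega} and \eqref{E-hazard}, we obtain
\[
\tau(\omega_{j}-\zeta_{k})=\log Z_{j}+O(1),
\qquad
Z_{j}=n^{-k-1}\sum_{P\in\mathcal{P}_{j}}e^{\tau m(P)}.
\]
Allowing repeated vertices changes $Z_{j}$ by a factor $1+n^{-1}e^{O(\theta)}=1+o(1)$. For each sequence of colors, the sum then factors over the vertices. Keep only the sequence $A\cdots AB$ in $Z_{1}$, and only $B\cdots BA$ in $Z_{k-1}$. The factors of the end vertices cancel in the following ratio, and \eqref{E-disagree} gives
\[
\frac{Z_{1}Z_{k-1}}{Z_{0}Z_{k}}
\geq
\frac{1-o(1)}{n^{2}}\sum_{i,j}e^{\tau(\Delta_{i}-\Delta_{j})}
\geq
(1-o(1))\,d^{2}e^{\tau d}.
\]
Hence $\omega_{1}+\omega_{k-1}-\omega_{0}-\omega_{k}\geq d-o(1)$. By \eqref{E-joint}, each $W_{j}-\omega_{j}$ tends to zero in probability, so \eqref{E-chord} fails with high probability.

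Let $c\geq1/2$. By symmetry and by passing to subsequences, we may assume that $\bar{a}\geq\bar{b}$ and that one of the cases of Lemma~\ref{L-cases} holds. In view of the first statement of Theorem~\ref{T-wide}, it is enough to show that the point $a=b=\bar{a}+d/8$ is infeasible with high probability. We use the paths and cycles that alternate between $A$-arcs from $U$ to $V$ and $B$-arcs from $V$ to $U$.

In case (I), take such cycles of length $4$, for which $m(P)\geq2d$, and put $y_{P}=4\theta-d$. For large $n$, a cycle with $X(P)>y_{P}$ violates \eqref{E-feas}. By \eqref{E-mills}, the sum $\Lambda$ is of order $e^{\theta d}/\theta$, and case 3 of Lemma~\ref{L-heavy} applies.

In case (II), take such paths of length $l$, for which $m(P)\geq ld/2-O(1)$. Choose a constant $0<\varepsilon\leq d/8$ with $z_{l}\geq l(\theta+3\varepsilon)$, and put $y_{P}=z_{l}-\varepsilon l$. Since $z_{l}=l\bar{a}+w$ and $l\to\infty$, a path with $X(P)>y_{P}$ violates \eqref{E-feas} for large $n$. There are at least $(dn/2)^{l+1}$ such paths, and $l\theta\leq y_{P}\leq\zeta_{l}+4C-\varepsilon l$. By \eqref{E-mills},
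\[
\Lambda\geq(d/2)^{l+1}e^{\theta(\varepsilon l-4C)}\to\infty,
\]
and case 2 of Lemma~\ref{L-heavy} applies.
\end{proof}

\section{Application to bi-criteria decision problem}
\label{S-appl}

We return to an arbitrary $\sigma>0$. The front is a point exactly when some vector of ratings in the box is optimal for both criteria. Theorems~\ref{T-narrow}, \ref{T-wide} and~\ref{T-disagree} give the limiting probability of this event.

\begin{corollary}
Under assumptions \eqref{E-model}--\eqref{E-c}, the probability that one vector minimizes both objectives in problem \eqref{P} has the following limit.
\begin{enumerate}
\item
For $0\leq c<c_{1}=2\sqrt{2}-\sqrt{6}$, the limit is $1$, whatever the true ratings are.
\item
For $c_{k-1}<c<c_{k}$ with $k\geq2$, the limit is $\binom{2k-1}{k}^{-1}$ if the criteria agree, and $0$ if they disagree.
\item
For $c\geq1/2$, the limit is $0$ both when the criteria agree and when they disagree.
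\end{enumerate}
\end{corollary}

When the criteria agree, the values $c=c_{k}$ with $k\geq1$ have to be excluded. Indeed, if $w/\theta$ approaches $c_{k}$ slowly enough from below or from above, a diagonal argument produces either of the two neighboring limits.

The table lists the results for criteria that agree, with the thresholds \eqref{E-ck} rounded. By Stirling's formula, the mean in the last column grows like $\sqrt{\pi k}$.
\[
\begin{array}{c|c|c|c}
k&\text{range of $c$}&\lim\Prob(N_{n}=0)&\Exp M_{k}\\
\hline
1&0\leq c<0.379&1&0\\
2&0.379<c<0.420&1/3&2/3\\
3&0.420<c<0.440&1/10&6/5\\
4&0.440<c<0.452&1/35&58/35
\end{array}
\]

In the examples below, the criteria agree, as they do when two experts independently assess the same quality.

\begin{example}
Let $c\in J_{2}$. With high probability, the feasible pairs are given by
\[
\alpha^{2}\geq\bm{h}^{-}\bm{A}^{2}\bm{g},
\qquad
\alpha\beta\geq\bm{h}^{-}(\bm{A}\bm{B}\oplus\bm{B}\bm{A})\bm{g},
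\qquad
\beta^{2}\geq\bm{h}^{-}\bm{B}^{2}\bm{g}.
\]
The middle inequality is redundant with limiting probability $1/3$. Otherwise, the front is one arc of the hyperbola that it defines.
\end{example}

\begin{example}
Let $c\in J_{3}$. Formula \eqref{E-pi} gives $\pi_{03}=1/10$ and $\pi_{02}=\pi_{12}=\pi_{13}=3/10$, and each of these four edges determines the whole upper hull. In the limit, the front is a point with probability $1/10$. With probability $3/10$ each, it is one arc on which $\alpha^{2}\beta$ is constant, one arc on which $\alpha\beta^{2}$ is constant, or the union of two arcs, one of each type.
\end{example}

\begin{example}
Let $c>1/2$, or let there be no constraints. By Theorem~\ref{T-wide}, both $\sigma^{-1}\log\alpha_{\ast}$ and $\sigma^{-1}\log\beta_{\ast}$ equal $\sqrt{2\log n}+o(1/\sqrt{\log n})$ in probability, and the front is asymptotically the curve
\[
\left(\frac{\alpha_{\ast}}{\alpha}\right)^{\sqrt{2\log n}/\sigma}
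+
\left(\frac{\beta_{\ast}}{\beta}\right)^{\sqrt{2\log n}/\sigma}
=1.
\]
On this scale, the box affects neither the position nor the shape of the front. At the symmetric compromise, the logarithm of each objective exceeds its minimum by $(1+o(1))\sigma\log2/\sqrt{2\log n}$.
\end{example}

\section{Conclusions}
\label{S-concl}

In this paper, we asked how likely each of the two forms of the Pareto front found in \cite{K2022} is when the comparisons have lognormal errors. The answer is governed by the logarithmic width of the box in units of $\sigma\sqrt{2\log n}$. Below the first threshold, the box hides even a real difference between the criteria. Between the first threshold and $1/2$, the errors alone create a conflict with a limiting probability strictly between zero and one, which changes in steps. From $1/2$ on, they create a conflict with high probability, and the rescaled front has a deterministic limit.

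The results are asymptotic. We have not obtained rates of convergence, and the logarithmic scales involved suggest that the limits are approached slowly. The table should therefore not be read as an estimate for a small number of alternatives.

Several questions remain open. One is the rate at which the number of pieces grows for wide boxes. Another is whether the probabilities $\binom{2k-1}{k}^{-1}$, which come only from the Gumbel limit and the count of colorings, persist for other light-tailed errors. The corresponding limits for three or more criteria are also unknown.

\end{document}
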